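\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title[Adaptive inference for jump-diffusions: a short proof]{A Short Proof of the Limit Theorems for Adaptive Estimators and Quasi-Likelihood Ratio Tests of Jump-Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
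Nishikawa, Kawai and Uchida studied adaptive threshold estimators of an ergodic jump-diffusion observed at high frequency. They showed that the estimators are consistent and asymptotically normal, that the resulting quasi-likelihood ratio has a $\chi^2$ limit under the null hypothesis, and that the test is consistent. We give a short, self-contained proof of all these results. An estimate on one sampling interval replaces the quasi-score by a martingale which does not involve the thresholds. An algebraic identity then lets one argument treat the joint and adaptive estimators, with or without constraints. Several of the original assumptions turn out to be unnecessary. We also show by an example that one printed range for a threshold exponent has to be corrected.
\end{abstract}

\maketitle

\section{Introduction}
On a stochastic basis $(\Omega,\FF,(\FF_t)_{t\ge0},P)$, consider a $d$-dimensional c\`adl\`ag adapted solution of
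\begin{equation}\label{model}
dX_t=b(X_{t-},\beta)\,dt+a(X_{t-},\alpha)\,dW_t+\int_E c(X_{t-},z,\beta)\,N(dt,dz),\qquad E=\RR^d\setminus\{0\}.
\end{equation}
Here $W$ is a standard $(\FF_t)$-Brownian motion of any dimension, and $N$ is an adapted Poisson random measure with intensity $f_\beta(z)\,dz\,dt$, where $0<\int_Ef_\beta<\infty$. For each $t$, the $\sigma$-field $\FF_t$, the increments of $W$ after $t$ and the restriction of $N$ to $(t,\infty)\times E$ are mutually independent. The parameter $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\RR^p\times\RR^q$, whose interior contains the true value $\theta_0=(\alpha_0,\beta_0)$. We observe $X_0,X_{h_n},\dots,X_{nh_n}$, where $h_n\to0$ and $nh_n\to\infty$.

\citet{SY} estimated $\theta$ by declaring that an increment contains a jump when it exceeds a threshold, and proved consistency and asymptotic normality. \citet{OY} obtained convergence of moments, and \citet{OU} established efficiency through local asymptotic normality. For diffusions without jumps, adaptive procedures, which estimate $\alpha$ before $\beta$, were studied by \citet{UY} and \citet{KU}, among others. \citet{NKU}, abbreviated below as NKU, constructed an adaptive estimator for \eqref{model} with three thresholds and inserted it into a joint quasi-likelihood with two more. Their main result is that the quasi-likelihood ratio so obtained is asymptotically $\chi^2$ and yields a consistent test. A related $\chi^2$ limit for the joint estimator with one threshold appears in the work of \citet{Uehara} on model selection.

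The proof in NKU expands filtered conditional moments up to order four. It checks ten limit conditions for the adaptive score and ten for the joint score, and then compares the two estimators filter by filter. We replace these steps by two observations.

First, the filters can be removed before any limit theorem is applied. Up to negligible errors, a small increment is a conditionally Gaussian vector and a function of a large increment is a Poisson integral. Every admissible choice of thresholds therefore leads to the \emph{same} martingale, and its conditional covariance is known exactly.

Second, the joint quasi-log likelihood is the sum of the first-step function and a function $K_n$ of order $nh_n$, and the second step maximizes $K_n$. Since $nh_n=o(\sqrt n)$ under the conditions for asymptotic normality, the joint estimator solves the adaptive estimating equations up to a negligible error. A single expansion, on an arbitrary product subspace, thus covers all four estimators that enter the test.

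The individual devices are not new. Sorting intervals by their number of jumps, and comparing detected jumps with a Poisson integral, come from \citet{SY}; they are used in NKU and, for jumps of infinite variation, by \citet{Cheng}. Comparison with the unobserved continuous part is the approach of \citet{GLM} to drift estimation and of \citet{MU} to drift and diffusion estimation. Freezing the coefficients is standard \citep{JP}. We obtain uniformity in $\theta$ as in \citet{Jennrich} and, by Sobolev's inequality, as in \citet{Yoshida}. The projection argument for the $\chi^2$ limit goes back to \citet{Chernoff}; see also \citet[Chapter 16]{vdV}. Our contribution is to combine these devices into a short proof which loses nothing in the conditions on the thresholds. No result of NKU or of its predecessors on threshold estimation is used.

Section \ref{sec:ass} fixes the setting. Sections \ref{sec:est} and \ref{sec:test} state the results on estimation and on testing. Section \ref{sec:ex} gives the example concerning the range of one threshold, and Section \ref{sec:proof} contains the proofs.

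\section{Notation and assumptions}\label{sec:ass}
The following conventions are used throughout.
\begin{enumerate}
\item[1.] $h=h_n$, $T=nh$, $x_i=X_{(i-1)h}$ and $\Delta_i=X_{ih}-x_i$. For a function $g(x,\theta)$ we write $g_i(\theta)=g(x_i,\theta)$.
\item[2.] An omitted parameter takes its true value: $b(x)=b(x,\beta_0)$, $f=f_{\beta_0}$, and so on. We put $S=aa^\top$ and $\tilde N(dt,dz)=N(dt,dz)-f(z)\,dz\,dt$.
\item[3.] $C$ is a constant, and $w$ is a function of the form $C(1+|\cdot|)^C$ of the arguments shown. Both may change from line to line, but they do not depend on $n$, $i$ or $\theta$.
\item[4.] $\|\cdot\|_m$ is the norm of $L^m(P)$, and $\mm(g)=\int g\,d\mm$ for a measure $\mm$. For a vector $v$, $v^{\otimes0}=1$, $v^{\otimes1}=v$ and $v^{\otimes2}=vv^\top$.
\item[5.] $\Gamma_n=\diag(\sqrt n\,\mathrm{Id}_p,\sqrt T\,\mathrm{Id}_q)$.
\end{enumerate}

Our assumptions follow from those of NKU and carry the same labels. Their [A11] is not needed.
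\begin{enumerate}
\item[{[\bf A1]}] For some $\zeta(z)=C(1+|z|)^C$,
\begin{gather*}
|a(x)-a(x')|+|b(x)-b(x')|\le C|x-x'|,\\
|c(x,z)-c(x',z)|\le\zeta(z)|x-x'|,\qquad |c(x,z)|\le\zeta(z)(1+|x|).
\end{gather*}
\item[{[\bf A2]}] $X$ is stationary with marginal law $\pi$, and $t^{-1}\int_0^tg(X_s)\,ds\pto\pi(g)$ as $t\to\infty$ for all $g\in L^1(\pi)$.
\item[{[\bf A3]}] All moments of $\pi$ are finite.
\item[{[\bf A4]}] $a(\cdot,\alpha_0)$ is $C^2$, with derivatives bounded by $w(x)$. The functions $a$ and $b$ are $C^3$ in the parameter, and $|\partial_\alpha^ra(x,\alpha)|+|\partial_\beta^rb(x,\beta)|\le w(x)$ for $0\le r\le3$.
\item[{[\bf A5]}] $f(z)\le C|z|^{1-d}$ near the origin, and all moments of $f$ are finite.
\item[{[\bf A6]}] The map $z\mapsto c(x,z,\beta)$ is a bijection from $E$ onto an open set $B\subset E$, with differentiable inverse $c^{-1}(x,\cdot,\beta)$. Put
\[
\Psi_\beta(y,x)=f_\beta(c^{-1}(x,y,\beta))\,|\det\partial_yc^{-1}(x,y,\beta)|\quad(y\in B),
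\]
and $\Psi_\beta=0$ off $B$. Neither $B$ nor $A=\{y:\Psi_\beta(y,x)>0\}$ depends on $(x,\beta)$.
\item[{[\bf A7]}] There are $c_0,c_1>0$ such that $|c(x,z)|\ge c_0|z|$ whenever $|c(x,z)|\le c_1$.
\item[{[\bf A8]}] $\inf_{x,\alpha}\det S(x,\alpha)>0$.
\item[{[\bf A9]}] Let $\nu=\pi\otimes dy$ on $\RR^d\times A$. If $S(\cdot,\alpha)=S$ $\pi$-a.e., then $\alpha=\alpha_0$. If $b(\cdot,\beta)=b$ $\pi$-a.e.\ and $\Psi_\beta=\Psi$ $\nu$-a.e., then $\beta=\beta_0$.
\item[{[\bf A10]}] $\Psi_\beta$ is $C^2$ in $\beta$. For $r=0,1,2$, the functions $\sup_\beta|\partial_\beta^r\Psi_\beta|$ and $\Psi\sup_\beta|\partial_\beta^r\log\Psi_\beta|$ are $\nu$-integrable.
\end{enumerate}
Let $\psi(x,y)=\partial_\beta\log\Psi_{\beta_0}(y,x)$. The information matrix is $I=\diag(I_a,I_{b,c})$, where
\[
I_a^{(j,j')}=\tfrac12\pi\big(\tr[S^{-1}(\partial_{\alpha_j}S)S^{-1}(\partial_{\alpha_{j'}}S)]\big),\qquad
I_{b,c}=\pi\big((\partial_\beta b)^\top S^{-1}\partial_\beta b\big)+\nu(\psi^{\otimes2}\Psi).
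\]
The last integral is finite by [A10], because $\psi^{\otimes2}\Psi=\partial_\beta^2\Psi-\Psi\,\partial_\beta^2\log\Psi$.
\begin{enumerate}
\item[{[\bf A12]}] $I$ is non-singular.
\item[{[\bf A13]}] We are given $\eps_n\in(0,1]$ and Borel functions $\varphi_n:\RR^d\times E\to[0,1]$ which vanish for $y\notin A$ and tend to $1$ $\nu$-a.e. For $r=0,1,2$, the function $g_{n,r}=\varphi_n\partial_\beta^r\log\Psi_\beta$, taken to be $0$ where $\varphi_n=0$, is differentiable in $y\in E$, and
\begin{equation}\label{A13}
|g_{n,r}|+\eps_n|\partial_yg_{n,r}|\le\eps_n^{-(r\vee1)}w(x,y).
\end{equation}
\end{enumerate}

\begin{rmk}
Condition [A13] contains both alternatives allowed by NKU. Their case (i) bounds $\partial_\beta^r\log\Psi_\beta$ and its $y$-derivative by $w(x,y)$ on $\RR^d\times E$. There we take $\varphi_n=1$ and $\eps_n=1$. In their case (ii), $\varphi_n$ is differentiable, $|\partial_y\varphi_n|\le C/\eps_n$, and wherever $\varphi_n>0$,
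\[
|\partial_\beta^r\log\Psi_\beta|\le\eps_n^{-(r\vee1)}w(x),\qquad|\partial_y\partial_\beta^r\log\Psi_\beta|\le\eps_n^{-(r+1)}w(x,y).
\]
At such points the product rule gives \eqref{A13}. A zero $y$ of $\varphi_n(x,\cdot)$ is a minimum, so $\varphi_n(x,y')=o(|y'-y|)$, and $g_{n,r}$ has derivative $0$ at $y$.
\end{rmk}

\section{Quasi-maximum likelihood estimation}\label{sec:est}
Take a triple of thresholds $u_j=D_jh^{\rho_j}$, $j=1,2,3$, with $D_j>0$ and $0<\rho_j<1/2$. Put $\chi_{i,j}=\mathbf 1_{\{|\Delta_i|\le u_j\}}$ and $\bar\Delta_i(\beta)=\Delta_i-hb_i(\beta)$. The quasi-log likelihoods of NKU are
\begin{align*}
l_n^{(1)}(\alpha)&=-\frac12\sum_{i=1}^n\big\{h^{-1}\Delta_i^\top S_i^{-1}(\alpha)\Delta_i+\log\det S_i(\alpha)\big\}\chi_{i,1},\\
l_n^{(2)}(\beta|\alpha)&=-\frac1{2h}\sum_{i=1}^n\bar\Delta_i(\beta)^\top S_i^{-1}(\alpha)\bar\Delta_i(\beta)\chi_{i,3}+\tilde l_n(\beta),\\
l_n(\theta)&=-\frac12\sum_{i=1}^n\big\{h^{-1}\bar\Delta_i(\beta)^\top S_i^{-1}(\alpha)\bar\Delta_i(\beta)+\log\det S_i(\alpha)\big\}\chi_{i,1}+\tilde l_n(\beta),
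\end{align*}
with the jump part
\[
\tilde l_n(\beta)=\sum_{i=1}^n\Big\{(1-\chi_{i,2})\varphi_n(x_i,\Delta_i)\log\Psi_\beta(\Delta_i,x_i)-h\int_A\varphi_n(x_i,y)\Psi_\beta(y,x_i)\,dy\Big\}.
\]
The joint estimator $\hat\theta_n$ maximizes $l_n$ on $\Theta$. For the adaptive estimator $\check\theta_n=(\check\alpha_n,\check\beta_n)$, first $\check\alpha_n$ maximizes $l_n^{(1)}$ on $\Theta_\alpha$, and then $\check\beta_n$ maximizes $l_n^{(2)}(\cdot|\check\alpha_n)$ on $\Theta_\beta$. Any measurable maximizers may be used.

The two thresholds of $l_n$ may be chosen independently of the three adaptive ones. We regard them as a second triple, in which $u_3=u_1$. In each statement below, the following conditions are imposed on the triples that enter the statistic in question.
\begin{enumerate}
\item[{[\bf R1]}] $u_2\eps_n^{-1}\to0$ and $h\eps_n^{-4}\to0$.
\item[{[\bf R2]}] $T\eps_n^4\to\infty$, $\ nh^2\eps_n^{-4}\to0$, $\ nu_1^6\to0$, $\ Tu_2^2\eps_n^{-2}\to0$ and $Tu_3^4\to0$.
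\end{enumerate}
Dividing the second and fourth quantities in [R2] by $T\eps_n^2\to\infty$ gives
\begin{equation}\label{R2}
h\eps_n^{-6}\to0,\qquad u_2\eps_n^{-2}\to0.
\end{equation}
In particular [R2] implies [R1].

\begin{thm}\label{thm:cons}
Under [A1]--[A10], [A13] and [R1], $\check\theta_n\pto\theta_0$ and $\hat\theta_n\pto\theta_0$.
\end{thm}

\begin{thm}\label{thm:an}
Suppose that [A1]--[A10], [A12], [A13] and [R2] hold. There are random vectors $Z_n\dto\mathcal N(0,I)$, not depending on the thresholds, such that both $\theta_n=\check\theta_n$ and $\theta_n=\hat\theta_n$ satisfy
\[
\Gamma_n(\theta_n-\theta_0)=I^{-1}Z_n+o_p(1)\dto\mathcal N(0,I^{-1}).
\]
\end{thm}

\begin{rmk}\label{rmk:compare}
These results contain Theorems 3.1--3.2 and Corollaries 3.1--3.2 of NKU.
\begin{enumerate}
\item[(a)] In case (i), [R1] is automatic. In case (ii), NKU assume $h\eps_n^{-8}\to0$ and $h^{\rho_2}\eps_n^{-1}\to0$ for consistency, which gives [R1].
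\item[(b)] For asymptotic normality, NKU assume the first two limits of [R2], and these remain true when $\eps_n$ is replaced by $1$. They also assume
\[
nh^{1+\delta}\to0,\qquad\rho_1\ge(1+\delta)/6,\qquad\rho_3\ge\delta/4
\]
for some $\delta\in(0,1)$, with $\rho_2\ge\delta/2$ in case (i) and $nh^{1+2\rho_2}\eps_n^{-2}\to0$ in case (ii). The other three limits follow. For the joint triple, note that $Tu_1^4\le Cnu_1^6$. Their further conditions $\rho_1>1/5$ and $h^{3\rho_1-1/2}\eps_n^{-1}\to0$ are not needed.
\item[(c)] In case (ii) the lower bound for $\rho_3$ is printed in NKU as $\frac\delta4\wedge\frac1{16}$, although their proof uses $\rho_3\ge\delta/4$. Section \ref{sec:ex} shows that the statement with the minimum is false.
\end{enumerate}
\end{rmk}

\section{Quasi-likelihood ratio test}\label{sec:test}
For fixed $k\le p$ and $l\le q$ with $k+l\ge1$, we test
\[
H_0:\ \alpha^{(1)}=\dots=\alpha^{(k)}=0,\ \ \beta^{(1)}=\dots=\beta^{(l)}=0
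\]
against its negation $H_1$. These equations define a subspace $L_0$, and $\Theta_0=\Theta\cap L_0$ is assumed non-empty. Under either hypothesis $\theta_0$ denotes the true value. Imposing the constraints in each maximization of Section \ref{sec:est} gives estimators $\hat\theta_n^*$ and $\check\theta_n^*$. For estimators $\tilde\theta_n\in\Theta$ and $\tilde\theta_n^*\in\Theta_0$, the test statistic is
\[
\Lambda_n(\tilde\theta_n,\tilde\theta_n^*)=2\{l_n(\tilde\theta_n)-l_n(\tilde\theta_n^*)\}.
\]

\subsection{Asymptotic distribution under the null hypothesis}
NKU, who write $D_n^{1/2}$ for the rate matrix, allow any estimators with the following property.
\begin{enumerate}
\item[{[\bf T1]}] $\Gamma_n(\tilde\theta_n-\hat\theta_n)=o_p(1)$ and, under $H_0$, $\Gamma_n(\tilde\theta_n^*-\hat\theta_n^*)=o_p(1)$.
\end{enumerate}

\begin{thm}\label{thm:null}
Let the assumptions of Theorem \ref{thm:an} hold. Under $H_0$ and [T1],
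\[
\Lambda_n(\tilde\theta_n,\tilde\theta_n^*)\dto\chi^2_{k+l}.
\]
The adaptive estimators satisfy [T1], so that $\Lambda_n(\check\theta_n,\check\theta_n^*)\dto\chi^2_{k+l}$ under $H_0$.
\end{thm}

\subsection{Consistency of the test}
\begin{thm}\label{thm:power}
Let the assumptions of Theorem \ref{thm:an} hold, and let $H_1$ be true. Suppose that $\Gamma_n(\tilde\theta_n-\theta_0)=O_p(1)$, as is the case for $\check\theta_n$ and $\hat\theta_n$. Then $\Lambda_n(\tilde\theta_n,\tilde\theta_n^*)\pto\infty$ for every $\Theta_0$-valued $\tilde\theta_n^*$. In particular, the power at any fixed level tends to $1$.
\end{thm}

\begin{rmk}
Theorems \ref{thm:null} and \ref{thm:power} contain Theorems 4.1--4.2, Proposition 4.1 and Corollaries 4.1--4.2 of NKU. Their conditions [E1] and [E2] under the alternative are not needed, and $\tilde\theta_n^*$ need not converge. Their model with a separate jump parameter is covered by Remark \ref{rmk:split}.
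\end{rmk}

\section{An example}\label{sec:ex}
This section only justifies Remark \ref{rmk:compare}(c); the theorems do not depend on it. Let $X$ be the stationary solution of
\[
dX_t=(\beta-X_{t-})\,dt+\alpha\,dW_t+\int_Ez\,N(dt,dz),\qquad f(z)=e^{-|z|}(1+\mathbf 1_{\{z>0\}}),
\]
with $d=1$, $\Theta=[\frac12,2]\times[-1,1]$ and $\theta_0=(1,0)$. This Ornstein--Uhlenbeck process is ergodic and has all moments \citep{Masuda}. Here $\Psi_\beta(y,x)=f(y)$ and $I=\diag(2,1)$. Let $\varphi_n(x,y)=\varphi(\eps_ny)$, where $\varphi$ is a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Choose
\[
h=n^{-2/3},\quad\eps_n=n^{-1/16},\quad\delta=\tfrac35,\quad D_j=1,\quad\rho_1=\rho_2=\tfrac9{20},\quad\rho_3=\tfrac1{16}=\tfrac\delta4\wedge\tfrac1{16}.
\]
All printed hypotheses of Theorem 3.2 of NKU, in case (ii), are then satisfied, but its conclusion fails.

\begin{prop}\label{prop:ex}
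In this example $\sqrt T(\check\beta_n-\beta_0)\pto\infty$.
\end{prop}

\section{Proofs}\label{sec:proof}
Assumptions [A1]--[A10] and [A13] are in force, and $n$ is large. Besides It\^o's formula and the Burkholder--Davis--Gundy (BDG) inequality, we use four standard facts. Let $m\ge2$.
\begin{enumerate}
\item[(F1)] Martingale differences satisfy $\|\sum_{i\le n}\eta_i\|_m\le C\sqrt n\max_i\|\eta_i\|_m$. This follows from Burkholder's inequality \citep[Theorem 2.10]{HH}.
\item[(F2)] For predictable $g$ and $t\le1$, $\EE|\int_0^t\!\int_Eg\,d\tilde N|^m\le C\,\EE\int_0^t\!\int_E|g|^mf\,dz\,ds$, and likewise with $N$ in place of $\tilde N$. As $\int f<\infty$, this follows from Kunita's inequality \citep[Theorem 4.4.23]{Applebaum} and Jensen's inequality.
\item[(F3)] If $m>p+q$ and $F\in C^1(\Theta)$, then $\sup_\Theta|F|^m\le C\int_\Theta(|F|^m+|\partial_\theta F|^m)\,d\theta$ \citep[Theorem 4.12]{AF}.
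\item[(F4)] Let $(\xi_i)_{i\le n}$ be a martingale difference array with $\sum_i\EE|\xi_i|^4\to0$. If the sum of its conditional covariances tends in probability to a constant matrix $\Sigma$, then $\sum_i\xi_i\dto\mathcal N(0,\Sigma)$ \citep[Corollary 3.1 and the remarks following it]{HH}.
\end{enumerate}

\subsection{Preliminary results}
We begin with a single sampling interval. Shift it to $[0,h]$ and drop the index $i$, so that $x=X_0$ and $\Delta=X_h-x$. All bounds are uniform in $i$. We write
\[
\xi=R(\sigma_n)\quad\text{if}\quad\EE[w(x)|\xi|]=O(\sigma_n)\ \text{ for every }w.
\]
Define
\[
M_t=\int_0^ta(X_s)\,dW_s,\quad Y_t=\int_0^tb(X_s)\,ds+M_t,\quad Y^*=\sup_{t\le h}|Y_t|,\quad G=a(x)(W_h-W_0).
\]
Each $X_s$ has law $\pi$, so BDG and (F2) give, for every $m\ge2$,
\begin{equation}\label{mom}
\|Y^*\|_m+\|M_h\|_m+\|G\|_m=O(\sqrt h),\qquad\sup_{t\le h}\EE|X_t-x|^m=O(h).
\end{equation}
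Let $u=Dh^\rho$ with $D>0$ and $0<\rho<1/2$, and put $\chi=\mathbf 1_{\{|\Delta|\le u\}}$. Note that $\sqrt h=o(u)$.

\begin{lemma}\label{lem:filter}
(a) For $j=0,1,2$, we have $\chi\Delta^{\otimes j}=Y_h^{\otimes j}+R(h^{1+j/2}+hu^{j+1})$.

(b) Let $g_n(x,y,\beta)$ be continuous in $\beta$ and differentiable in $y\in E$, with $|g_n|+\eps_n|\partial_yg_n|\le w(x,y)$. Then
\[
\sup_\beta\Big|(1-\chi)g_n(x,\Delta,\beta)-\int_0^h\!\!\int_Eg_n(x,c(x,z),\beta)\,N(dt,dz)\Big|=R(hu+h^{3/2}\eps_n^{-1}).
\]
\end{lemma}

\begin{proof}
Let $J=N((0,h]\times E)$. On $\{J=1\}$, let $(\tau,z_*)$ be the atom of $N$, and put $y_*=c(x,z_*)$ and $\kappa=(1+\zeta(z_*))Y^*$. Elsewhere put $\kappa=Y^*$. On $\{J=1\}$ we have $\Delta=Y_h+c(x+Y_\tau,z_*)$, so [A1] yields
\begin{equation}\label{close}
|\Delta-y_*|\le\kappa.
\end{equation}

We claim that $x$, $\Delta$ and $\kappa/\sqrt h$ have bounded moments of every order under $Q=P(\cdot\,|J=1)$. Under $Q$, the laws of $x$ and $z_*$ are $\pi$ and $f\,dz/\!\int f$. Since $P(J=1)\sim h\int f$, \eqref{mom} gives $\sup_{t\le h}\EE_Q|X_t-x|^m=O(1)$. By the independence assumption, $W$ remains a Brownian motion when $\sigma(N)$ is added to $\FF_0$. Hence BDG applies under $Q$, and
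\[
\EE_Q(Y^*)^m\le Ch^{m/2}\sup_{t\le h}\EE_Q(1+|X_t|)^m=O(h^{m/2}).
\]
H\"older's inequality now proves the claim.

In (a) and (b), call the difference to be estimated the error. We split $\Omega$ into four events.

\emph{The exceptional event $\mathcal E=\{J\ge2\}\cup\{\kappa>u\}$.} We have $\|\kappa\|_m=O(\sqrt h)$ for all $m$, and $\rho<1/2$. Markov's inequality therefore gives $P(\mathcal E)=O(h^2)$, whence $\EE[|\xi|;\mathcal E]\le Ch^{3/2}\|\xi\|_4$ for any $\xi$. The error in (a) is at most $u^j+(Y^*)^j$, whose $L^m$ norms are $O(u^j)$. The error in (b) is at most $w(x,\Delta)+\int_0^h\!\int_Ew(x,z)\,dN$, whose $L^m$ norms are bounded by \eqref{mom} and (F2). As $h^{3/2}=o(hu)$, this event contributes $R(hu^{j+1})$ to (a) and $R(hu)$ to (b).

\emph{No jump: $\{J=0\}\setminus\mathcal E$.} Here $\Delta=Y_h$ and $\chi=1$, so both errors vanish.

\emph{A missed jump: $\{J=1,\chi=1\}\setminus\mathcal E$.} By \eqref{close}, $|y_*|\le2u$, and so $|z_*|\le2u/c_0$ by [A7]. The event $\{J=1,|z_*|\le2u/c_0\}$ is independent of $x$, and its probability is $O(hu)$ by [A5]. The errors are at most $2u^j$ and $w(x)$. They contribute $R(hu^{j+1})$ and $R(hu)$.

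\emph{A detected jump: $\{J=1,\chi=0\}\setminus\mathcal E$.} Now $|\Delta|>u\ge\kappa$, so by \eqref{close} the segment from $\Delta$ to $y_*$ lies in $E$. The error in (a) is at most $\kappa^j$. By the mean value theorem, the error in (b) is at most $\eps_n^{-1}\kappa\,w(x,\Delta)$. By the claim and $P(J=1)=O(h)$, they contribute $R(h^{1+j/2})$ and $R(h^{3/2}\eps_n^{-1})$.
\end{proof}

\begin{lemma}\label{lem:freeze}
We have $\chi=1+R(h)$ and
\[
\chi\Delta=hb(x)+G+\eta'+R(h^{3/2}+hu^2),\qquad\chi\Delta^{\otimes2}=G^{\otimes2}+\eta''+R(h^2+hu^3).
\]
Here $\eta'$ and $\eta''$ are $\FF_h$-measurable and centered given $\FF_0$, with $\|\eta'\|_m=o(\sqrt h)$ and $\|\eta''\|_m=o(h)$ for every $m\ge2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:filter}(a), it suffices to expand $Y_h$ and $Y_h^{\otimes2}$. Put $Y'=hb(x)+M_h$ and $\eta'=M_h-G$. From [A1], \eqref{mom} and BDG,
\[
\|Y_h-Y'\|_2=O(h^{3/2}),\qquad\|\eta'\|_m=O(h^{1/2+1/m}).
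\]
Since $|v^{\otimes2}-v'^{\otimes2}|\le|v-v'|(|v|+|v'|)$, H\"older's inequality gives $Y_h=Y'+R(h^{3/2})$ and $Y_h^{\otimes2}=Y'^{\otimes2}+R(h^2)$. It also shows that $\xi=Y'^{\otimes2}-G^{\otimes2}$ satisfies $\|\xi\|_m=o(h)$.

Let $\mathcal L$ be the generator of $X$. Then $|\mathcal LS|\le w$ by [A1], [A4] and [A5]. It\^o's isometry and It\^o's formula give
\begin{align*}
\EE[\xi|\FF_0]&=h^2b(x)^{\otimes2}+\int_0^h\EE[S(X_t)-S(x)|\FF_0]\,dt\\
&=h^2b(x)^{\otimes2}+\int_0^h\!\!\int_0^t\EE[\mathcal LS(X_s)|\FF_0]\,ds\,dt=R(h^2).
\end{align*}
Take $\eta''=\xi-\EE[\xi|\FF_0]$.
\end{proof}

We now restore the index $i$ and introduce three random measures, the first on $\RR^d$ and the other two on $\RR^d\times A$:
\[
\pi_n=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad\nu_n=\pi_n\otimes dy,\qquad\mu_n(g)=\frac1T\sum_{i=1}^n\int_{(i-1)h}^{ih}\int_Eg(x_i,c(x_i,z))\,N(dt,dz).
\]
By stationarity and the change of variables $y=c(x,z)$, their means are exactly $\pi$, $\nu$ and $\mu=\Psi\nu$.

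\begin{lemma}\label{lem:lln}
Let $(\mm_n,\mm)$ be $(\pi_n,\pi)$, $(\nu_n,\nu)$ or $(\mu_n,\mu)$. Let $g_\theta$ be continuous in $\theta$, with $\mm(\sup_\theta|g_\theta|)<\infty$. If the non-random functions $0\le\phi_n\le1$ tend to $1$ $\mm$-a.e., then
\[
\sup_\theta|\mm_n(\phi_ng_\theta)-\mm(g_\theta)|\pto0.
\]
\end{lemma}

\begin{proof}
Since $\EE\mm_n=\mm$, a change of the integrand whose supremum over $\theta$ is small in $L^1(\mm)$ has a small effect in $L^1(P)$, uniformly in $n$. By dominated convergence, we may therefore remove $\phi_n$ and replace $\theta$ by the nearest point of a fine finite net. For the same reason it is then enough to treat one function $g$ from a dense subset of $L^1(\mm)$.

For $\pi_n$, take $g$ bounded and Lipschitz. By \eqref{mom}, $\EE|\pi_n(g)-T^{-1}\int_0^Tg(X_t)\,dt|=O(\sqrt h)$, and [A2] applies. For $\nu_n$, apply the result for $\pi_n$ to $\int_Ag\,dy$. For $\mu_n$, take $g$ bounded. Then $\mu_n(g)-\nu_n(g\Psi)$ is a compensated Poisson integral with variance $\mu(g^2)/T\to0$, and $\nu_n(g\Psi)\pto\mu(g)$.
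\end{proof}

\subsection{Proofs for Section \ref{sec:est}}
Define
\[
K_n(\alpha,\beta)=\sum_{i=1}^nb_i(\beta)^\top S_i^{-1}(\alpha)\Big\{\Delta_i-\frac h2b_i(\beta)\Big\}\chi_{i,3}+\tilde l_n(\beta).
\]
Expanding the quadratic form in $\bar\Delta_i(\beta)$ shows that
\begin{equation}\label{identity}
l_n^{(2)}(\beta|\alpha)-K_n(\alpha,\beta)\ \text{ is free of }\beta,\qquad l_n=l_n^{(1)}+K_n\ \text{ when }u_3=u_1.
\end{equation}
So only $l_n^{(1)}$ and $K_n$ need to be studied, for an arbitrary triple. Their limits will be
\begin{align*}
U(\alpha)&=-\tfrac12\pi\big(\tr[S^{-1}(\alpha)S]+\log\det S(\alpha)\big),\\
V(\alpha,\beta)&=\pi\big(b(\beta)^\top S^{-1}(\alpha)\{b-\tfrac12b(\beta)\}\big)+\nu(\Psi\log\Psi_\beta-\Psi_\beta).
\end{align*}
By [A4] and [A8], $S^{-1}(x,\alpha)$, $\log\det S(x,\alpha)$ and their first three $\alpha$-derivatives are bounded by $w(x)$. With [A10], this shows that $U$ and $V$ are $C^2$ and may be differentiated under the integral sign. Moreover,
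\begin{align*}
U(\alpha_0)-U(\alpha)&=\tfrac12\pi\big(\tr[S^{-1}(\alpha)S]-d-\log\det[S^{-1}(\alpha)S]\big),\\
V(\alpha,\beta_0)-V(\alpha,\beta)&=\tfrac12\pi\big((b(\beta)-b)^\top S^{-1}(\alpha)(b(\beta)-b)\big)+\mu\Big(\frac{\Psi_\beta}\Psi-1-\log\frac{\Psi_\beta}\Psi\Big).
\end{align*}
Apply the inequality $t-1-\log t>0$, $t\ne1$, to the eigenvalues of $S^{-1}(\alpha)S$ and to $\Psi_\beta/\Psi$. By [A9],
\begin{equation}\label{ident}
U(\alpha)<U(\alpha_0)\ \text{ if }\alpha\ne\alpha_0,\qquad V(\alpha,\beta)<V(\alpha,\beta_0)\ \text{ for all }\alpha\text{ if }\beta\ne\beta_0.
\end{equation}
Differentiating twice gives $\partial_\alpha^2U(\alpha_0)=-I_a$ and $\partial_\beta^2V(\theta_0)=-I_{b,c}$.

\begin{prop}\label{prop:unif}
Under [R1], $n^{-1}l_n^{(1)}\pto U$ and $T^{-1}K_n\pto V$ uniformly on $\Theta$. Under [R2], the same holds for their first and second derivatives.
\end{prop}

\begin{proof}
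The functions $n^{-1}l_n^{(1)}$ and $T^{-1}(K_n-\tilde l_n)$, and their derivatives up to order two, are finite sums of averages $n^{-1}\sum_ig_i(\theta)\omega_i$. Here $|g|+|\partial_\theta g|\le w$, and $\omega_i$ is an entry of $\chi_{i,j}$, $h^{-1}\chi_{i,j}\Delta_i$ or $h^{-1}\chi_{i,j}\Delta_i^{\otimes2}$. By Lemma \ref{lem:freeze},
\[
\omega_i=\bar\omega(x_i)+\eta_i+R(o(1)),
\]
where $\bar\omega$ is the corresponding entry of $1$, $b$ or $S$, and the $\eta_i$ are martingale differences with $\|\eta_i\|_m=O(h^{-1/2})$ for all $m$. The first term contributes $\pi_n(g\bar\omega)$, which tends to $\pi(g\bar\omega)$ uniformly by Lemma \ref{lem:lln}. The contribution of the third is uniformly negligible in $L^1$. For the second, (F3) and (F1) give
\[
\Big\|\sup_\theta\Big|\frac1n\sum_{i=1}^ng_i(\theta)\eta_i\Big|\Big\|_m=O(T^{-1/2})\qquad(m>p+q).
\]

For the jump part, Lemma \ref{lem:filter}(b), applied to $\eps_n^{r\vee1}g_{n,r}$, gives
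\begin{equation}\label{jump}
\EE\sup_\beta\big|T^{-1}\partial_\beta^r\tilde l_n(\beta)-\mu_n(\varphi_n\partial_\beta^r\log\Psi_\beta)+\nu_n(\varphi_n\partial_\beta^r\Psi_\beta)\big|\le C\eps_n^{-(r\vee1)}\big(u_2+\sqrt h\,\eps_n^{-1}\big).
\end{equation}
The right side tends to $0$ for $r=0$ under [R1], and for $r\le2$ under [R2] by \eqref{R2}. Lemma \ref{lem:lln} and [A10] finish the proof.
\end{proof}

Next consider the estimating function
\[
\Phi_n(\theta)=\big(n^{-1/2}\partial_\alpha l_n^{(1)}(\alpha),\ T^{-1/2}\partial_\beta K_n(\theta)\big).
\]
Define $Z_n=\sum_{i=1}^n\xi_i$ with $\xi_i=(\xi_i^a,\ \xi_i^b+\xi_i^c)$, where
\begin{gather*}
\xi_i^a=-\frac1{2\sqrt n}\Big(\tr\big[(\partial_{\alpha_j}S^{-1})_i\,(h^{-1}G_i^{\otimes2}-S_i)\big]\Big)_{j\le p},\qquad
\xi_i^b=\frac1{\sqrt T}(\partial_\beta b)_i^\top S_i^{-1}G_i,\\
\xi_i^c=\frac1{\sqrt T}\int_{(i-1)h}^{ih}\int_E(\varphi_n\psi)(x_i,c(x_i,z))\,\tilde N(dt,dz).
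\end{gather*}
No threshold appears in $Z_n$.

\begin{prop}\label{prop:score}
Under [R2], $\Phi_n(\theta_0)=Z_n+o_p(1)$ and $Z_n\dto\mathcal N(0,I)$.
\end{prop}

\begin{proof}
Since $\partial_{\alpha_j}\log\det S=-\tr[(\partial_{\alpha_j}S^{-1})S]$, we have
\begin{align*}
\partial_{\alpha_j}l_n^{(1)}(\alpha_0)&=-\frac12\sum_{i=1}^n\tr\big[(\partial_{\alpha_j}S^{-1})_i\,(h^{-1}\Delta_i^{\otimes2}-S_i)\big]\chi_{i,1},\\
\partial_\beta K_n(\theta_0)&=\sum_{i=1}^n(\partial_\beta b)_i^\top S_i^{-1}(\Delta_i-hb_i)\chi_{i,3}+\partial_\beta\tilde l_n(\beta_0).
\end{align*}
Insert Lemma \ref{lem:freeze}, and use \eqref{jump} with $r=1$, noting that $\sum_i\xi_i^c=\sqrt T\{\mu_n(\varphi_n\psi)-\nu_n(\varphi_n\partial_\beta\Psi)\}$. The terms $\eta'$ and $\eta''$ contribute $o(1)$ in $L^2$ to $\Phi_n(\theta_0)-Z_n$, by (F1). The remainders contribute at most
\[
C\Big\{\sqrt n\,(h+u_1^3)+\sqrt T\,(\sqrt h+u_3^2)+\sqrt T\,\eps_n^{-1}\big(u_2+\sqrt h\,\eps_n^{-1}\big)\Big\}
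\]
in $L^1$. This tends to $0$ by [R2], which proves the first assertion.

Given $\FF_{(i-1)h}$, the vector $G_i$ has law $\mathcal N(0,hS_i)$ and is independent of $N$ on the $i$th interval. Odd moments of $G_i$ vanish, so $\xi_i^a$, $\xi_i^b$ and $\xi_i^c$ are conditionally centered and uncorrelated. Recall that for $v\sim\mathcal N(0,S)$ and symmetric $A_1,A_2$, the covariance of $v^\top A_1v$ and $v^\top A_2v$ is $2\tr[A_1SA_2S]$. The sum of the conditional covariances of the $\xi_i$ is therefore block diagonal, with blocks
\[
\Big(\tfrac12\pi_n\big(\tr[S^{-1}(\partial_{\alpha_j}S)S^{-1}(\partial_{\alpha_{j'}}S)]\big)\Big)_{j,j'},\qquad
\pi_n\big((\partial_\beta b)^\top S^{-1}\partial_\beta b\big)+\nu_n(\varphi_n^2\psi^{\otimes2}\Psi).
\]
It tends to $I$ by Lemma \ref{lem:lln}. Finally, $|\varphi_n\psi|\le\eps_n^{-1}w$ and (F2) give
\[
\sum_{i=1}^n\EE|\xi_i|^4\le C\{n^{-1}+(T\eps_n^4)^{-1}\}\to0,
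\]
so (F4) applies.
\end{proof}

Let $L=L_\alpha\times L_\beta$ be a product of linear subspaces of $\RR^p$ and $\RR^q$, with $\theta_0\in L$. Denote by $\Pi_L$ the orthogonal projection onto $I^{1/2}L$.

\begin{prop}\label{prop:est}
Let $\theta_n=(\alpha_n,\beta_n)$ be the joint or the adaptive estimator over $\Theta\cap L$. Under [R1], $\theta_n\pto\theta_0$. Under [R2] and [A12],
\begin{equation}\label{lin}
I^{1/2}\Gamma_n(\theta_n-\theta_0)=\Pi_LI^{-1/2}Z_n+o_p(1).
\end{equation}
\end{prop}

\begin{proof}
Put $\iota=1$ in the joint case and $\iota=0$ in the adaptive case. By \eqref{identity},
\begin{equation}\label{max}
\begin{split}
&\alpha_n\text{ maximizes }l_n^{(1)}+\iota K_n(\cdot,\beta_n)\text{ on }\Theta_\alpha\cap L_\alpha,\\
&\beta_n\text{ maximizes }K_n(\alpha_n,\cdot)\text{ on }\Theta_\beta\cap L_\beta.
\end{split}
\end{equation}
As $T=o(n)$, Proposition \ref{prop:unif} gives $U(\alpha_n)\ge U(\alpha_0)-o_p(1)$ and $V(\alpha_n,\beta_n)\ge V(\alpha_n,\beta_0)-o_p(1)$. Consistency follows from \eqref{ident}, continuity and compactness.

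Now assume [R2] and [A12], and put $v_n=\Gamma_n(\theta_n-\theta_0)\in L$. With probability tending to $1$, $\theta_n$ is interior to $\Theta$. The first-order conditions for \eqref{max} then say that
\[
\Phi_n(\theta_n)+\iota\big(n^{-1/2}\partial_\alpha K_n(\theta_n),0\big)\in L^\perp.
\]
By Proposition \ref{prop:unif}, the second term is $O_p(T/\sqrt n)=O_p(\sqrt n\,h)=o_p(1)$. By the same proposition and consistency,
\begin{equation}\label{jac}
\partial_\theta\Phi_n\,\Gamma_n^{-1}=\begin{pmatrix}n^{-1}\partial_\alpha^2l_n^{(1)}&0\\ \sqrt h\,T^{-1}\partial_\alpha\partial_\beta K_n&T^{-1}\partial_\beta^2K_n\end{pmatrix}=-I+o_p(1)
\end{equation}
uniformly on the segment from $\theta_0$ to $\theta_n$. Taylor's formula and Proposition \ref{prop:score} now show that $Z_n-Iv_n$ lies within $(1+|v_n|)o_p(1)$ of $L^\perp$. The matrix $\Pi_LI^{-1/2}$ annihilates $L^\perp$ and maps $Iv_n$ to $I^{1/2}v_n$. Hence
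\[
I^{1/2}v_n=\Pi_LI^{-1/2}Z_n+(1+|v_n|)\,o_p(1).
\]
Since $Z_n=O_p(1)$, this forces $v_n=O_p(1)$, and \eqref{lin} follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cons} and \ref{thm:an}]
Take $L=\RR^{p+q}$ in Proposition \ref{prop:est}, and use Proposition \ref{prop:score} for the limit of $Z_n$.
\end{proof}

\subsection{Proofs for Section \ref{sec:test}}
Put $Z_n'=I^{-1/2}Z_n$, which is asymptotically standard normal. Let $\theta_n\in\Theta$ be any random sequence with $v_n=\Gamma_n(\theta_n-\theta_0)=O_p(1)$. Recall that $l_n=l_n^{(1)}+K_n$ for the joint triple, and that the first two derivatives of $K_n$ are uniformly $O_p(T)$. Proposition \ref{prop:score} thus gives $\Gamma_n^{-1}\partial_\theta l_n(\theta_0)=Z_n+o_p(1)$. As in \eqref{jac}, $\Gamma_n^{-1}\partial_\theta^2l_n\,\Gamma_n^{-1}=-I+o_p(1)$ uniformly on the segment from $\theta_0$ to $\theta_n$. By Taylor's formula,
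\begin{equation}\label{quad}
2\{l_n(\theta_n)-l_n(\theta_0)\}=2v_n^\top Z_n-v_n^\top Iv_n+o_p(1)=|Z_n'|^2-|Z_n'-I^{1/2}v_n|^2+o_p(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The leading term in \eqref{lin} is the same for the joint and adaptive estimators, whatever their thresholds. Taking $L=\RR^{p+q}$ and, under $H_0$, $L=L_0$, we see that the adaptive estimators satisfy [T1].

Under $H_0$ and [T1], \eqref{lin} shows that $I^{1/2}v_n$ equals $Z_n'+o_p(1)$ for $\tilde\theta_n$ and $\Pi_{L_0}Z_n'+o_p(1)$ for $\tilde\theta_n^*$. By \eqref{quad},
\[
\Lambda_n(\tilde\theta_n,\tilde\theta_n^*)=|(\mathrm{Id}-\Pi_{L_0})Z_n'|^2+o_p(1).
\]
Since $\mathrm{Id}-\Pi_{L_0}$ is an orthogonal projection of rank $k+l$, the limit law is $\chi^2_{k+l}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Applying \eqref{quad} to $\tilde\theta_n$ and to $\hat\theta_n$ gives $l_n(\tilde\theta_n)=\max_\Theta l_n+O_p(1)$. It therefore suffices to show that $d_n=\max_\Theta l_n-\max_{\Theta_0}l_n\pto\infty$.

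If $\alpha_0$ violates the constraints, Proposition \ref{prop:unif} gives
\[
n^{-1}d_n\ge\min_{\theta\in\Theta_0}n^{-1}\{l_n(\theta_0)-l_n(\theta)\}\pto\min_{\theta\in\Theta_0}\{U(\alpha_0)-U(\alpha)\}.
\]
Otherwise $\beta_0$ violates them. Since $l_n(\alpha,\beta_0)-l_n(\alpha,\beta)=K_n(\alpha,\beta_0)-K_n(\alpha,\beta)$, we then have
\[
T^{-1}d_n\ge\min_{\theta\in\Theta_0}T^{-1}\{K_n(\alpha,\beta_0)-K_n(\alpha,\beta)\}\pto\min_{\theta\in\Theta_0}\{V(\alpha,\beta_0)-V(\alpha,\beta)\}.
\]
In each case the limit is positive, by \eqref{ident} and the compactness of $\Theta_0$.
\end{proof}

\begin{rmk}\label{rmk:split}
NKU also consider a model in which the jumps have their own parameter $\gamma$. It is the special case of \eqref{model} with $(\beta,\gamma)$ in place of $\beta$. Indeed, $K_n$ is then a function of $(\alpha,\beta)$ plus a function of $\gamma$, so maximizing separately in $\beta$ and $\gamma$ is the same as maximizing in both. All four theorems apply, with degrees of freedom equal to the total number of constraints. The constrained second step may also use $\check\alpha_n$ instead of $\check\alpha_n^*$. This amounts to taking $L=\RR^p\times L_\beta$, which leaves the second block of \eqref{lin} unchanged because $I$ is block diagonal.
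\end{rmk}

\subsection{Proof of Proposition \ref{prop:ex}}
Write $u=u_3=n^{-1/24}$ and $\chi_i=\chi_{i,3}$. The estimator $\check\beta_n$ is the point of $[-1,1]$ nearest to $\sum_i\chi_i(\Delta_i+hx_i)/(h\sum_i\chi_i)$. We first show that, on one interval,
\begin{equation}\label{ex}
\chi\Delta=Y_h+\int_0^h\!\!\int_{|z|\le u}z\,N(dt,dz)+R(h^{7/5}).
\end{equation}
As in Lemma \ref{lem:filter}, the event $\{J\ge2\}\cup\{Y^*>h^{2/5}\}$ contributes $R(h^{3/2})$. Outside it, the error vanishes if $J=0$. If $J=1$, then $\Delta=z_*+Y_h$, and the error is at most $h^{2/5}$ unless $||z_*|-u|\le h^{2/5}$. This last case has probability $O(h^{7/5})$, is independent of $x$, and gives a bounded error. This proves \eqref{ex}.

Now sum \eqref{ex} over the intervals, using $Y_h=-hx+M_h+R(h^{3/2})$ and $\chi=1+R(h)$. The martingale terms are $O_p(\sqrt T)$, so
\[
\frac1T\sum_{i=1}^n\chi_i(\Delta_i+hx_i)=\int_{|z|\le u}zf(z)\,dz+O_p(T^{-1/2}+h^{2/5})=\int_0^uze^{-z}\,dz+O_p(n^{-1/6}).
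\]
The integral is asymptotic to $u^2/2=n^{-1/12}/2$, and $n^{-1}\sum_i\chi_i\pto1$. Hence $n^{1/12}\check\beta_n\pto1/2$, whereas $\sqrt T=n^{1/6}$ and $\beta_0=0$. \qed

\end{document}
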